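# Exact Diversity Orders of Robust MVDR Beamformers in Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the outage probability of adaptive beamformers with $N$ sensors, trained on $n$ independent complex compound-Gaussian snapshots. Both $N$ and $n$ are finite. In Gaussian noise, the sample MVDR beamformer retains less than a fraction $\varepsilon$ of the optimal SNR with probability of order $\varepsilon^{n-N+2}$. We compute the corresponding exponent, or diversity order, for the regularized Tyler estimator (RTE), for every fixed covariance and all but finitely many values of the regularization parameter. For Tyler's estimator, with $n>N$, it equals $n-N+3-\lceil n/N\rceil$. No fixed regularization improves on this value in the worst case over the covariance. We then show that the loss is avoidable. For $n\ge N\ge4$, an explicit combinatorial beamformer attains the Gaussian exponent uniformly over all covariances and textures, and no beamformer does better. For $n\ge N\ge2$, the best affine equivariant beamformer loses exactly one order. We also find the optimal exponent for $N=2$, locate it within $1/2$ for $N=3$, and locate it within one when $k\le(n-N)/2$ snapshots are corrupted.

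## I. Introduction

An adaptive beamformer is computed from random training data, so its output signal-to-noise ratio (SNR) is random. For Gaussian noise and the sample covariance matrix, Reed, Mallett and Brennan [1] found its law. The fraction of the optimal SNR retained by the minimum variance distortionless response (MVDR) beamformer is $\mathrm{Beta}(n-N+2,N-1)$. The probability of missing a fixed SNR target therefore decays as the power $-(n-N+2)$ of the signal strength.

In impulsive noise, the sample covariance is usually replaced by Tyler's estimator [2], [3] or by the RTE [4]. Elkhalil, Kammoun, Al-Naffouri and Alouini [5], building on [6]–[8], gave central limit theorems for the resulting SNR. One holds for $n\to\infty$ with $N$ fixed, and the other for $N$ and $n$ growing together. They compared the two at $N=4$ and $n\le100$, and found that neither is always the more accurate.

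A central limit theorem does not describe rare outages at such sample sizes. The known non-asymptotic bounds [9]–[11] do not identify the tail exponent either, and the recent limits for adaptive beamforming in [12] rest on local asymptotic theory. To our knowledge, exact laws for Tyler's estimator are known only in very small cases [13].

We answer two questions at finite $N$ and $n$. How much diversity does the RTE lose relative to [1]? How much of this loss is forced by the unknown textures? Tyler's estimator loses $\lceil n/N\rceil-1$ orders. With four or more sensors, none of this loss is necessary, but the last order can be recovered only by giving up affine equivariance.

Several earlier ideas enter the analysis. Finite-sample tail exponents were studied for location and regression estimators in [14], [15]. The degeneration of Tyler's estimator when too many samples approach a subspace is familiar from its breakdown theory [16]. We determine the probability of these degenerations, including nested ones and those exactly at the existence threshold. Our optimal beamformers combine elemental fits [17] with a product criterion related to the mode-myriad filter [18], and their analysis uses the interpolation formula of Chung and Yao [19]. That triangular invariance can outperform full linear invariance goes back to James and Stein [20].

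Section II describes the model, Section III states the results, and Section IV evaluates them for four sensors. The proofs are in the appendices.

*Notations:* $(\cdot)^*$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_N$ is the last canonical vector. For a set $I$ of indices, $X_I$ contains the corresponding columns of $X$. The letters $c,K$ denote positive constants that may change between lines.

## II. Robust MVDR Filtering and Its Outage

### A. Model and diversity order

Let $N\ge2$. The training matrix $X$ has columns
$$x_j=\sqrt{\tau_j}\,\Sigma^{1/2}w_j,\qquad j=1,\dots,n,$$
where the $w_j$ are independent $\mathcal{CN}(0,I_N)$ vectors. The matrix $\Sigma\succ0$ and the textures $\tau_j>0$ are unknown. We treat the textures as parameters. Random textures independent of the $w_j$ are covered by conditioning.

Given a steering vector $s\neq0$, a beamformer is a measurable rule $u=u(X,s)$ with $u^*s=1$. It retains the fraction
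$$\eta=\frac{1}{(u^*\Sigma u)(s^*\Sigma^{-1}s)}\tag{1}$$
of the optimal SNR. Its worst-case outage probability and its *uniform diversity order* are
$$P_{\rm out}(\varepsilon)=\sup_{\Sigma,\tau}\mathbb P(\eta\le\varepsilon),\qquad D=\liminf_{\varepsilon\to0}\frac{\log P_{\rm out}(\varepsilon)}{\log\varepsilon}.$$
It is *affine equivariant* if $u(AX,As)=(A^*)^{-1}u(X,s)$ for every invertible $A$. The MVDR beamformer built on any affine equivariant scatter estimator has this property.

### B. The RTE beamformer

Put $\kappa=(1-\rho)N$. We call $\rho$ admissible if $0\le\rho<1$ and $\kappa<n$. The RTE and its beamformer are
$$\hat C=\frac{\kappa}{n}\sum_{j=1}^n\frac{x_jx_j^*}{x_j^*\hat C^{-1}x_j}+\rho I_N,\qquad u=\frac{\hat C^{-1}s}{s^*\hat C^{-1}s}.\tag{2}$$
Almost surely, a positive definite solution exists and is unique, up to scale when $\rho=0$ [3], [4]. The case $\rho=0$ is Tyler's beamformer, which is affine equivariant.

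## III. Deep-Outage Behaviour of the SNR

### A. Diversity of the RTE

For integers $1\le r\le\min(\kappa,N-1)$, define
$$d_r=(N-r)\left(\left\lfloor \frac{nr}{\kappa}\right\rfloor-r+2\right),\qquad d=\min_r d_r .$$

**Theorem 1.** *Fix $N$, $n$, $\Sigma$ and an admissible $\rho$. If $\kappa<1$, then $\eta$ is bounded below by a positive constant. If $\kappa\ge1$ and $d=d_r$ for some $r<\kappa$, then for all textures and all $0<\varepsilon<1$,*
$$c\,\varepsilon^{d}\le\mathbb P(\eta\le\varepsilon)\le K\varepsilon^{d}\log^{K}(e/\varepsilon).\tag{3}$$
*The condition on $r$ is automatic unless $\rho N$ is a positive integer, and the upper bound does not need it. For $\rho=0$, the constants do not depend on $\Sigma$, and*
$$d=n-N+3-\lceil n/N\rceil.\tag{4}$$

*Proof:* Appendix A.

Under (3), $\mathbb E\,\eta^{-a}$ is finite exactly when $a<d$. The proof also shows that the condition number of Tyler's whitened estimator $\Sigma^{-1/2}\hat C\Sigma^{-1/2}$ has tail exponent $n-N+2-\lceil n/N\rceil$.

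Regularization can raise the exponent for a fixed $\Sigma$. It cannot do so uniformly.

**Theorem 2.** *For every admissible $\rho>0$, the RTE beamformer satisfies*
$$D\le\max\{0,\;n-N+3-\lceil n/\kappa\rceil\}.$$
*Hence, for $n>N$, the largest uniform diversity order in the family (2) is (4).*

*Proof:* Appendix B.

### B. Optimal diversity

A known change of coordinates reduces the problem to $s=e_N$. Let $n\ge N$. For a set $I$ of $N-1$ indices, let $u_I$ be the beamformer that nulls the corresponding snapshots:
$$u_I^*s=1,\qquad u_I^*x_i=0\quad(i\in I).$$
For $i\in I$, let $\Delta_{I,i}$ be the determinant of the first $N-2$ rows of $X_{I\setminus\{i\}}$. Define the score
$$\Lambda(I,i)=|X_{1i}|^2\,|\Delta_{I,i}|^2\prod_{j\notin I}|u_I^*x_j|^2.\tag{5}$$
The *minimum-score beamformer* outputs $u_I$ for a pair $(I,i)$ minimizing (5). Every texture appears exactly once in every score, so the textures do not affect the choice.

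**Theorem 3.** *Let $n\ge N$ and $0<\varepsilon<1$.*

*(a) Every beamformer has $P_{\rm out}(\varepsilon)\ge\varepsilon^{n-N+2}$, even if the textures are known to equal one.*

*(b) For $N\ge4$, the minimum-score beamformer satisfies*
$$P_{\rm out}(\varepsilon)\le K^n\,\varepsilon^{n-N+2}\log^{2n+5}(e/\varepsilon),\tag{6}$$
*where $K$ is an absolute constant. The optimal uniform diversity order is therefore $n-N+2$.*

*(c) The optimal order equals $n-1$ for $N=2$, and lies in $[n-\frac32,\,n-1]$ for $N=3$.*

*Proof:* Appendix C. The converse for $N=2$ is in Appendix E.

Part (a) is the standard Gaussian minimax argument, included for completeness. For $n\ge2N$, the right side of (6) is at most $[K\varepsilon\log^4(e/\varepsilon)]^{n-N+2}$, with another absolute constant $K$. The two bounds then match uniformly in the dimensions, up to a polylogarithmic change of threshold.

**Theorem 4.** *For $n\ge N\ge2$, the largest uniform diversity order of an affine equivariant beamformer is $n-N+1$. For $n>N$, Tyler's beamformer attains it if and only if $n\le2N$.*

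*Proof:* Appendix D.

Optimal diversity is compatible with the typical behaviour of Tyler's beamformer.

**Corollary 1.** *Let $n>N\ge4$ and $0<\delta<1$. There is a beamformer with $D=n-N+2$ that, for every $\Sigma$ and $\tau$, coincides with Tyler's beamformer with probability at least $1-\delta$.*

*Proof:* Appendix C.

If $\delta\to0$, this beamformer has the same limit laws as Tyler's in any asymptotic regime. The constant in its outage bound depends on $\delta$.

### C. Corrupted snapshots

Suppose that an adversary who knows the parameters and the data replaces at most $k$ snapshots. Let $D_k$ be the optimal uniform diversity order when the supremum in $P_{\rm out}$ also runs over all such adversaries, possibly randomized.

**Theorem 5.** *If $n-2k\ge N$, then*
$$n-N+1-2k\le D_k\le n-N+2-2k .$$
*For $N=2$, the lower value is exact.*

*Proof:* Appendix E.

## IV. Numerical Values

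The table evaluates the formulas at $N=4$, the array size used in [5]. No simulation is involved.

| Diversity order | $n=8$ | $n=20$ | $n=60$ | $n=100$ |
|---|---|---|---|---|
| Sample covariance, Gaussian noise | 6 | 18 | 58 | 98 |
| Minimum score, uniform | 6 | 18 | 58 | 98 |
| Best affine equivariant rule, uniform | 5 | 17 | 57 | 97 |
| Tyler, uniform | 5 | 14 | 44 | 74 |
| RTE with $\rho=0.1$, uniform | ≤ 4 | ≤ 13 | ≤ 42 | ≤ 71 |
| RTE with $\rho=0.1$, fixed $\Sigma$ | 5 | 15 | 49 | 82 |
| RTE with $\rho=0.5$, fixed $\Sigma$ | 15 | 33 | 93 | 153 |

The last row does not contradict Theorem 3(a), because its constants depend on $\Sigma$.

## V. Conclusion

With at least four sensors, unknown textures cost no diversity. Affine equivariance costs one order, and Tyler's estimator costs $\lceil n/N\rceil-1$.

Three gaps remain: one half for $N=3$ in Theorem 3, one unit for $k\ge1$ and $N\ge3$ in Theorem 5, and the exceptional values of $\rho$ in Theorem 1. The minimum-score rule examines $\binom n{N-1}$ subsets, which is practical only for small arrays. We do not know whether the optimal order can be attained in time polynomial in both $N$ and $n$.

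## Appendix A: Proof of Theorem 1

The RTE depends only on the directions of the snapshots. Their density relative to the uniform law is bounded above and below by positive constants depending on $\Sigma$. Replacing $\Sigma$ by $I_N$ in (1) changes $\eta$ by a bounded factor. We may therefore take $\Sigma=I_N$ and $\|x_j\|=1$. By unitary invariance, we may also take $s$ uniform on the unit sphere and independent of the data. We write $x_0=s$. Constants now depend only on $N,n,\rho$.

### 1) First ingredient: counting large weights

Put $\ell=\kappa/n<1$. For later use, consider any $A\succeq0$ and any positive definite solution of
$$\hat C=\sum_{j=1}^n\alpha_jx_jx_j^*+A,\qquad \alpha_j\,x_j^*\hat C^{-1}x_j=\ell .\tag{7}$$
Equation (2) is the case $A=\rho I_N$. Work in an eigenbasis of $\hat C$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The vectors $a_j=\sqrt{\alpha_j}\,\hat C^{-1/2}x_j$ satisfy
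$$\|a_j\|^2=\ell,\qquad \sum_{j=1}^n a_ja_j^*=I_N-\hat C^{-1/2}A\hat C^{-1/2}.\tag{8}$$
For real $\mu$, let
$$r(\mu)=\#\{t:\lambda_t>e^\mu\},\qquad m(\mu)=\#\{1\le j\le n:\alpha_j>e^\mu\}.$$
A *plateau* is an interval $(\mu_-,\mu_+)$ with $e^{\mu_-}\ge\|A\|$ on which $r\ge1$ and $m$ are constant. Write $h$ for its length. Call the $m$ indices counted there *heavy*, and call the last $N-r$ coordinates of a vector its *tail*.

**Lemma 1.** *(a) On a plateau, the squared norms of the tails of the heavy $a_j$ sum to at most $m\ell-r+(n+N)e^{-h}$.*

*(b) There is a constant $h_0$ such that $m\ell\ge r$ whenever $h>h_0$.*

*(c) If every $t+1$ of the vectors $x_1,\dots,x_n$ have Gram determinant at least $c$, then $\lambda_t\le K\max(\lambda_{t+1},\|A\|)$, where $K$ also depends on $c$.*

*Proof:* By (8), the first $r$ coordinates of all the $a_j$ carry total squared norm at least $r-Ne^{-h}$. An index that is not heavy contributes at most $\alpha_j/\lambda_r\le e^{-h}$. This gives (a). Part (b) follows because $m\ell-r$ takes finitely many values.

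If the ratio $\lambda_t/\max(\lambda_{t+1},\|A\|)$ is large, there is a long plateau with $r=t$. By (b), it has at least $t+1$ heavy indices. Each heavy $x_j$ has squared distance at most $\lambda_{t+1}/\alpha_j\le e^{-h}$ from the span of the first $t$ eigenvectors. For large $h$, this contradicts the hypothesis of (c). ∎

### 2) Second ingredient: independent exponential variables

Fix $\bar r\le N-1$ and distinct indices $i_1,\dots,i_{\bar r}\in\{1,\dots,n\}$, called pivots. Let $F_t=\operatorname{span}(x_{i_1},\dots,x_{i_t})$, with $F_0=\{0\}$. Set $t_j=t-1$ if $j=i_t$, and $t_j=\bar r$ for all other $j\in\{0,\dots,n\}$. For $t\le t_j$, put $E_{jt}=-\log\operatorname{dist}^2(x_j,F_t)$. Define
$$\Gamma=\sum_{j=0}^n\Gamma_j,\qquad \Gamma_j=\sum_{t=1}^{t_j}(N-t)(E_{jt}-E_{j,t-1}).$$

At stage $t$, the normalized projections of the remaining vectors on $F_{t-1}^\perp$ are conditionally independent and uniform. The ratios $\operatorname{dist}^2(x_j,F_t)/\operatorname{dist}^2(x_j,F_{t-1})$ are therefore independent $\mathrm{Beta}(N-t,1)$ variables. They are also independent of the normalized projections at the next stage. Thus $\Gamma$ is a sum of at most $(n+1)N$ independent standard exponential variables. A union bound over all choices of pivots gives
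$$\mathbb P(\max\Gamma\ge x)\le K(1+x)^Ke^{-x},\qquad x\ge0.\tag{9}$$

### 3) Upper bound on the outage probability

If $\kappa<1$, the trace of (8) gives $1-\rho/\lambda_1\le\kappa$. Since $\lambda_N\ge\rho$, the condition number of $\hat C$ is bounded, and so is $1/\eta$.

Let $\kappa\ge1$. By (9), it suffices to find pivots for which
$$\Gamma\ge d\log(1/\eta)-K.\tag{10}$$

*Choice of pivots.* Put $\mu_0=\log\lambda_N+K_0$ and $\bar r=r(\mu_0)\le N-1$. The numbers $1-\rho/\lambda_t$ are nonnegative and sum to $\kappa$. They are at least $1-e^{-K_0}$ for $t\le\bar r$. Taking $K_0$ large ensures that $\bar r\le\kappa$ and $1-e^{-K_0}\ge1/2$.

Given the first $t-1$ pivots, consider the linear form $f$ in the first $t$ coordinates that has $t$-th coefficient one and vanishes on $a_{i_1},\dots,a_{i_{t-1}}$. By (8), $\sum_j|f(a_j)|^2\ge1/2$. Choose $i_t$ with $|f(a_{i_t})|^2\ge1/(2n)$. All leading minors of $[a_{i_1},\dots,a_{i_{\bar r}}]$ then have modulus at least $c$.

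Let $R_ta$ be $a$ minus the combination of $a_{i_1},\dots,a_{i_t}$ that has the same first $t$ coordinates. We have $R_{t'}R_t=R_{t'}$ for $t'\ge t$. The bound on the minors gives
$$\|R_t\|\le K,\qquad \alpha_{i_t}\ge c\lambda_t,\qquad \|R_ra_{i_t}\|\ge c\quad(t>r).\tag{11}$$
Put $\alpha_0=1/(s^*\hat C^{-1}s)$ and $a_0=\sqrt{\alpha_0}\,\hat C^{-1/2}s$. Then $\|a_j\|\le1$ and $\alpha_j\le\lambda_1$ for all $j\ge0$. The first $t$ coordinates of $R_ta_j$ vanish, so
$$\alpha_j\operatorname{dist}^2(x_j,F_t)\le\lambda_{t+1}\|R_ta_j\|^2.\tag{12}$$

*Contribution of one vector.* Write $\Gamma_j=\int_0^\infty\psi_j$. Here $\psi_j$ equals $N-t$ on $(E_{j,t-1},E_{jt}]$ and vanishes beyond $E_{j,t_j}$, so it is nonincreasing. Suppose that $\mu>\mu_0$ and $r(\mu)\le t_j$. By (12),
$$\psi_j(\log\alpha_j-\mu-K_1)\ge N-r(\mu)\tag{13}$$
whenever the argument is positive, for a suitable constant $K_1$. Hence
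$$\Gamma_j\ge\int_{\mu_0}^{\infty}(N-r(\mu))\,\mathbf 1\{\mu<\log\alpha_j,\ r(\mu)\le t_j\}\,d\mu-K.\tag{14}$$
At level $\mu$, at least $m(\mu)-r(\mu)$ indices $j\ge1$ contribute to (14).

*Ties.* Split $(\mu_0,\log\lambda_1)$ into at most $n+N$ maximal plateaus. Those of length at most $h_0$ affect only the constant $K$, and we may enlarge $h_0$. On each remaining plateau, Lemma 1(b) gives either $m\ge\lfloor r/\ell\rfloor+1$ or $m=r/\ell$. Call the second case a *tie*.

On a tie, the first $r$ pivots are heavy, by (11). Lemma 1(a) shows that all heavy tails have squared norm at most $Ke^{-h}$. Thus $\|R_ra_j\|^2\le Ke^{-h}$ for every heavy $j$. By (11), no later pivot is heavy.

A tie therefore has exactly $r(1/\ell-1)$ heavy indices that are not pivots. These counts are positive integers that increase strictly with $r$, and different ties have different $r$. We can thus assign a different heavy non-pivot $j$ to each tie.

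For the assigned $j$, we have $\|R_ta_j\|^2\le Ke^{-h}$ for all $t\ge r$. By (12), the argument in (13) can be increased by $h$ for all $\mu<\mu_+$. On the interval of length $h$ thereby skipped, $\psi_j\ge N-r$ by monotonicity. So $(N-r)h$ can be added to the right side of (14). Each tie consequently contributes as though $m$ were $r/\ell+1$.

*Conclusion.* Summing over $j\ge1$ gives
$$\sum_{j\ge1}\Gamma_j\ge\int_{\mu_0}^{\log\lambda_1}(N-r(\mu))\big(\lfloor r(\mu)/\ell\rfloor+1-r(\mu)\big)\,d\mu-K.\tag{15}$$
Adding (14) for $j=0$ yields $\Gamma\ge d(\log\alpha_0-\mu_0)-K$. Finally,
$$1/\eta=\alpha_0^2\,s^*\hat C^{-2}s\le\alpha_0/\lambda_N,$$
which proves (10).

### 4) Lower bound on the outage probability

It suffices to consider small $\varepsilon$. Fix $r<\kappa$ and put $m=\lfloor r/\ell\rfloor+1\le n$. Let $F=\operatorname{span}(x_1,\dots,x_r)$. Consider the event that

- $x_{r+1},\dots,x_m$ lie within distance $\sqrt\varepsilon$ of $F$, and
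- every $r$ snapshots have Gram determinant at least $c$.

For small $c$, it has probability at least $c'\varepsilon^{(N-r)(m-r)}$. Indeed, conditioning on the distances leaves the directions within $F$ uniform.

On this event, Lemma 1(c) gives $\lambda_1\le K\lambda_r$. By (8), the projections of the $a_j$ on $\hat C^{-1/2}F$ have total squared norm at most $r$. Therefore
$$0<m\ell-r\le\sum_{j\le m}\operatorname{dist}^2(a_j,\hat C^{-1/2}F)\le m\varepsilon\lambda_1/\lambda_N .$$
It follows that $\lambda_N\le K\varepsilon\lambda_r$.

With conditional probability at least $c\varepsilon^{N-r}$, the last $N-r$ coordinates of $s$ have squared moduli in $[\varepsilon,2\varepsilon]$. Then $s^*\hat C^{-1}s\le K\varepsilon/\lambda_N$ and $s^*\hat C^{-2}s\ge\varepsilon/\lambda_N^2$, so $\eta\le K\varepsilon$. The total exponent is $(N-r)(m-r+1)=d_r$, which proves (3).

For $\rho=0$, equivariance removes the dependence on $\Sigma$. With $q=n-N$, we have $d_r=(N-r)(\lfloor qr/N\rfloor+2)$. For $r\le N-2$,
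$$d_r>(N-r)(qr/N+1)\ge q(N-1)/N+2\ge d_{N-1}.$$
This gives (4).

Likewise, the integer $(N-r)(\lfloor qr/N\rfloor+1)$ exceeds $q(N-1)/N$, so it is smallest at $r=N-1$. The tail exponent of the condition number follows from (9), (15) and the event above. ∎

## Appendix B: Proof of Theorem 2

Fix a unit vector $b$, and choose $\Sigma$ so that $\rho\Sigma^{-1}=bb^*+\varepsilon I_N$. After whitening, the RTE solves (7) with this matrix as $A$ and with uniform unit vectors $x_j$. By unitary equivariance, the supremum over $\Sigma$ allows any direction for the whitened steering vector $\tilde s$.

Let $m=\max(0,\,n+1-\lceil1/\ell\rceil)$, so that $(n-m)\ell<1$. Consider the event that $x_1,\dots,x_m$ lie within $\sqrt\varepsilon$ of the hyperplane spanned by $b,x_1,\dots,x_{N-2}$, and that every $N-1$ snapshots have Gram determinant at least $c$. It has probability at least $c'\varepsilon^{\max(0,\,m-N+2)}$.

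Let $f$ be the unit normal of the hyperplane. By Cauchy–Schwarz and (7), $\alpha_j|f^*x_j|^2\le\ell f^*\hat Cf$. Hence
$$f^*\hat Cf\le(n-m)\ell\,f^*\hat Cf+m\varepsilon\lambda_1+\varepsilon .$$
Since $\lambda_1\ge1$, we obtain $\lambda_N\le f^*\hat Cf\le K\varepsilon\lambda_1$.

Lemma 1(c) gives $\lambda_1\le K\max(1,\lambda_{N-1})$. Let $\varphi$ be the last unit eigenvector. There are two cases.

- If $\lambda_1\le K$, then $b^*\hat C^{-1}b\le1\le K\varepsilon/\lambda_N$.
- If $\lambda_1\le K\lambda_{N-1}$, then $1-|\varphi^*f|^2\le K\varepsilon$, so $|\varphi^*b|^2\le K\varepsilon$. Again $b^*\hat C^{-1}b\le K\varepsilon/\lambda_N$.

Take $\tilde s=b+\sqrt\varepsilon\,\xi$, where $\xi$ is an independent uniform unit vector. Then $\tilde s^*\hat C^{-1}\tilde s\le K\varepsilon/\lambda_N$. By the symmetry $\xi\mapsto-\xi$, we have $|\varphi^*\tilde s|^2\ge c\varepsilon$ with conditional probability at least $c$. In that case $\eta\le K\varepsilon$. Some fixed $\xi$ gives at least the average outage probability, which proves the theorem. ∎

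## Appendix C: Proofs of Theorem 3 and Corollary 1

Throughout, $s=e_N$, $M=N-1$ and $p=n-M$. We write $Z$ for the first $M$ rows of $X$ and $y$ for its last row.

### 1) The Gaussian converse

Take unit textures and the model
$$y=\beta Z+g,\tag{16}$$
where $Z$ and $g$ are independent and standard Gaussian, and the row vector $\beta$ is unknown. For $u^*=(-\hat\beta,1)$, we have $1/\eta=1+\|\hat\beta-\beta\|^2$.

Under the prior $\mathcal{CN}(0,\sigma^2I)$, the posterior of $\beta$ is Gaussian with covariance $(ZZ^*+\sigma^{-2}I)^{-1}$. Among balls of a given radius, the one centered at the mean has the greatest Gaussian mass [21]. Letting $\sigma\to\infty$ shows that $P_{\rm out}(\varepsilon)$ is at least the outage probability of the sample MVDR beamformer. By [1], this is $\mathbb P(\mathrm{Beta}(p+1,M)\le\varepsilon)\ge\varepsilon^{p+1}$. This proves (a).

### 2) An interpolation identity

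The next lemma is the homogeneous form of the Chung–Yao formula [19].

**Lemma 2.** *Suppose that any $N$ of the vectors $w_1,\dots,w_n$ are linearly independent. For $|I|=M$, let $f_I$ be a unit normal to $\operatorname{span}(w_i:i\in I)$. For all $v,b\in\mathbb C^N$,*
$$(v^*b)^p=\sum_{|I|=M}(f_I^*b)^p\prod_{j\notin I}\frac{v^*w_j}{f_I^*w_j}.$$

*Proof:* Homogeneous polynomials of degree $p$ in $v^*$ form a space of dimension $\binom nM$. The product indexed by $I$ equals one at $f_I$ and zero at every other $f_{I'}$. These products therefore form a Lagrange basis. ∎

### 3) The minimum-score beamformer

In this part, constants are absolute.

*Reduction to white noise.* Write $\Sigma=BB^*$ with $B$ lower triangular. In law, $X=BW\operatorname{diag}(\tau)^{1/2}$, where $W=[w_1,\dots,w_n]$. Replacing $X$ by $W$ multiplies all scores (5) by one common factor. Moreover, $u_I$ has $\eta=\|v_I\|^{-2}$, where $v_I$ is the corresponding beamformer computed from $W$. We may therefore take $X=W$.

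*The minimum score is small.* Put $L=\log(e/\varepsilon)$. By Chernoff's bound, outside an event of probability $2\varepsilon^n$ we have
$$\sum_j\|w_j\|^2\le KNnL,\qquad \sum_j|y_j|^2\le KnL.$$
The arithmetic-geometric mean inequality and $n^t\le e^n\,t!$ then give, for every $I$,
$$\prod_{i\in I}\|w_i\|^2\le K^nL^MM!,\qquad \prod_{j\notin I}|y_j|^2\le K^nL^p.\tag{17}$$
Apply Lemma 2 with $v=b=e_N$. Some term has modulus at least $2^{-n}$, so some $I$ satisfies
$$\prod_{j\notin I}|v_I^*w_j|^2\le4^n\prod_{j\notin I}|y_j|^2.$$
Hadamard's inequality and (17) now give
$$\min\Lambda\le K^nL^nM!.\tag{18}$$

*A poor beamformer rarely has a small score.* Fix $(I,i)$. The variables $g_j=f_I^*w_j$, $j\notin I$, are independent standard Gaussians, independent of $W_I$. We have $|v_I^*w_j|=\|v_I\|\,|g_j|$, and under (17),
$$\|v_I\|^2=\frac{\det(W_I^*W_I)}{|\det Z_I|^2}\le\frac{K^nL^MM!}{|\det Z_I|^2}.\tag{19}$$
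Let $\Theta\ge1$. If $\Lambda(I,i)\le\Theta\min\Lambda$ and $\|v_I\|^2\ge1/\varepsilon$, then (18) and (19) imply
$$G:=|W_{1i}|^2|\Delta_{I,i}|^2|\det Z_I|^2\prod_{j\notin I}|g_j|^2\le\Theta K^nL^{n+M}(M!)^2\varepsilon^{p+1}.\tag{20}$$

Gram–Schmidt on the rows writes $Z_I$ as a lower triangular matrix times an independent Haar unitary matrix $U$. The squared diagonal entries are independent variables $\gamma_M,\dots,\gamma_1$, with $\gamma_a\sim\mathrm{Gamma}(a)$. Index the columns of $U$ by $I$. Then
$$|W_{1i}|^2=\gamma_M|U_{1i}|^2,\qquad |\Delta_{I,i}|^2=\gamma_M\cdots\gamma_2\,|U_{Mi}|^2.$$
Consequently,
$$G=\gamma_M^3\,\gamma_{M-1}^2\cdots\gamma_2^2\,\gamma_1\;|U_{1i}|^2|U_{Mi}|^2\prod_{j\notin I}|g_j|^2 .$$
No power of a Gamma variable exceeds its shape parameter. This is where $M\ge3$ is needed.

Let $0<\theta<1$ and $b\in\{1,2,3\}$. Then $\mathbb E\gamma_a^{-b\theta}$ is at most $Ka^{-b\theta}$ for integers $a>b$, and at most $K/(1-\theta)$ for $a=b$. The squared moduli of a column of $U$ are $\mathrm{Dirichlet}(1,\dots,1)$, so $\mathbb E|U_{1i}U_{Mi}|^{-2\theta}\le KM^2(1-\theta)^{-2}$. It follows that
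$$\mathbb E\,G^{-\theta}\le K^n(M!)^{-2\theta}(1-\theta)^{-p-5}.$$

Apply Markov's inequality to (20) with $\theta=1-1/L$, using $\varepsilon^{-1/L}\le e$. Sum over the at most $N2^n$ pairs, and add $2\varepsilon^n$. This gives
$$\mathbb P\big(\exists (I,i):\ \Lambda(I,i)\le\Theta\min\Lambda,\ \|v_I\|^2\ge1/\varepsilon\big)\le\Theta K^nL^{2n+5}\varepsilon^{p+1}.\tag{21}$$
The choice $\Theta=1$ proves (b).

### 4) Two other scores

First replace the prefactor $|X_{1i}|^2|\Delta_{I,i}|^2$ in (5) by $|\det Z_I|^2$, for any $N\ge2$. The reduction to white noise and (18) remain valid. Under (17), an outage implies that some $I$ has
$$|\det Z_I|^2\prod_{j\notin I}|g_j|^2\le KL^K\varepsilon^p,$$
where $K$ now depends on $N$ and $n$. The left side has finite negative moments of every order below one. Hence $D\ge p$. For $N=2$, this is the achievability part of (c).

For $N=3$ and $I=\{i,i'\}$, use the prefactor $|X_{1i}X_{1i'}\det Z_I|$. Combine (18) with the square root of (19). An outage then implies that some $I$ has
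$$\gamma_2^2\gamma_1|U_{1i}U_{1i'}|\prod_{j\notin I}|g_j|^2\le KL^K\varepsilon^{p+1/2}.$$
Again all negative moments of order below one are finite, so $D\ge p+\frac12=n-\frac32$. Together with (a), this proves (c) for $N=3$.

### 5) Proof of Corollary 1

The law of $\max\Lambda/\min\Lambda$ does not depend on $\Sigma$ or $\tau$. Choose $\Theta$ so that this ratio exceeds $\Theta$ with probability at most $\delta$. Output Tyler's beamformer when the ratio is at most $\Theta$, and the minimum-score beamformer otherwise.

Tyler's beamformer minimizes $\sum_j\alpha_j|u^*x_j|^2$ subject to $u^*s=1$, for its own positive weights $\alpha_j$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the $u_I$, with coefficients proportional to $|\det Z_I|^2\prod_{i\in I}\alpha_i$. Its value of $1/\eta$ is therefore at most $\max_I\|v_I\|^2$. In both branches, an outage implies the event in (21). ∎

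## Appendix D: Proof of Theorem 4

The prefactor $|\det Z_I|^2$ equals $|\det[X_I,s]|^2$. The first rule of Appendix C-4 is therefore affine equivariant, and it has $D\ge p=n-N+1$.

For the converse, take $\Sigma=I_N$, $s=e_N$ and any affine equivariant rule. The residual row $b=u^*X$ is unchanged by $(Z,y)\mapsto(AZ,\,y+\beta Z)$ for invertible $A$. It depends only on the row space of $Z$ and on $y$ modulo that space.

The kernel of the first $N-1$ rows of $W$ is a uniform $p$-dimensional subspace. We may realize it as the column space of an $n\times p$ standard Gaussian matrix $Y_0$, independent of the last row of $W$. Put
$$Y=\operatorname{diag}(\tau)^{-1/2}Y_0,\qquad q=yY .$$
The pair $(Y,q)$ determines the row space of $Z$ and the class of $y$. Hence $b$ is a function of $(Y,q)$, the same for all textures, and $bY=q$. Given $Y$, the row $q$ is centered Gaussian with covariance $Y^*\operatorname{diag}(\tau)Y$.

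Fix a compact set $\mathcal S$ of pairs $(Y,q)$, of positive Lebesgue measure, on which $q\ne0$ and $Y$ keeps rank $p$ after any one row is deleted. This is possible because $n-1\ge p$. On $\mathcal S$, the equation $bY=q$ forces $\max_j|b_j|\ge c$.

Let $\mathbb P_j$ correspond to $\tau_j=\varepsilon$, with all other textures equal to one. Under $\mathbb P_j$, the $p$ entries in row $j$ of $Y$ have variance $1/\varepsilon$. The density of $(Y,q)$ is thus at least $c\varepsilon^p$ on $\mathcal S$, and
$$\sum_j\mathbb P_j(|b_j|\ge c)\ge c'\varepsilon^p.$$
Under $\mathbb P_j$, we also have $|b_j|^2\le\varepsilon\|w_j\|^2/\eta$. Since $\mathbb P(\|w_j\|^2>\log^2(1/\varepsilon))=o(\varepsilon^p)$, we obtain
$$P_{\rm out}\big(K\varepsilon\log^2(1/\varepsilon)\big)\ge c\varepsilon^p$$
for small $\varepsilon$. Thus $D\le p$. The statement on Tyler's beamformer follows from (4). ∎

## Appendix E: Proof of Theorem 5

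Put $n'=n-2k$ and $p'=n'-N+1\ge1$.

### 1) Achievability

For $u^*s=1$, sort the numbers $|u^*x_j|^2/|X_{1j}|^2$ in increasing order, assigning $+\infty$ when $X_{1j}=0$. Choose $u$ to minimize the product of the $p'$ values of ranks $N+k,\dots,n-k$.

As in Appendix C-3, we may take the uncorrupted data to be $W$, so that $\eta=\|u\|^{-2}$. Write $\nu_j=|W_{1j}|^2$. After at most $k$ replacements, the value of rank $t$ lies between the uncorrupted values of ranks $t-k$ and $t+k$. The criterion at $u=e_N$ is therefore at most $\prod_{j=1}^n\|w_j\|^2/\nu_j$.

For any $u$, let $T$ index its $n'$ smallest uncorrupted values. The criterion is at least the product of any $p'$ uncorrupted values indexed by $T$. Apply Lemma 2 on $T$ with $v=b=u/\|u\|$. It gives a set $I\subset T$ such that, with $J=T\setminus I$,
$$\prod_{j\in J}|u^*w_j|^2\ge4^{-n}\|u\|^{2p'}\prod_{j\in J}|f_I^*w_j|^2 .$$
The criterion is thus almost surely coercive, and its minimum is attained. A minimizer satisfies
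$$\|u\|^{2p'}\le4^n\max_{T,I}\frac{\prod_{j=1}^n\|w_j\|^2}{\prod_{j\in J}|f_I^*w_j|^2\prod_{j\notin J}\nu_j}.$$

For fixed $T$ and $I$, the denominator is a product of $n$ independent standard exponential variables. The numerator has moments of all orders. By Hölder's inequality, $\mathbb E\,\eta^{-p'\theta}$ is bounded for each $\theta<1$, uniformly over parameters and adversaries. Hence $D_k\ge p'$.

### 2) Converse for every $N$

Split the indices into $T=\{1,\dots,n'\}$ and two blocks $A_1,A_2$ of size $k$. Use model (16). The squared distance from the last row of $Z_T$ to the span of its other rows is $\mathrm{Gamma}(p'+1)$. With probability at least $c\varepsilon^{p'+1}$, there is therefore a row vector $\delta=\delta(Z)$ with
$$\|\delta\|=2/\sqrt\varepsilon,\qquad\|\delta Z_T\|\le2 .$$

On this event, compare two scenarios.

- The parameter is $\beta$, and the adversary adds $\delta Z_{A_2}$ to $y_{A_2}$.
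- The parameter is $\beta+\delta$, and the adversary subtracts $\delta Z_{A_1}$ from $y_{A_1}$.

Given $Z$, the two observed laws are Gaussian with identity covariance, and their means are at distance at most $2$. Their total variation distance is at most $1-c$. Every estimate is at distance at least $1/\sqrt\varepsilon$ from one of the two parameters. The two conditional outage probabilities thus sum to at least $c$.

Average over $\beta\sim\mathcal{CN}(0,\sigma^2I)$. The shift by $\delta$ changes this prior by $o(1)$ in total variation as $\sigma\to\infty$, uniformly in $Z$. Hence $P_{\rm out}(\varepsilon)\ge c\varepsilon^{p'+1}$.

### 3) Converse for $N=2$

Put $R=\varepsilon^{-1/2}$. Write $x_j=(z_j,y_j)^t$ and $\zeta_j=y_j/z_j$. We use the covariances of model (16), now with unequal textures. For $i=1,2$, define scenario $i$ as follows.

- The true parameter $\beta_i$ is uniform on the disc of radius $10R$.
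- The textures equal $R^2$ on $T\setminus\{i\}$ and one elsewhere.
- The adversary draws $\beta_{3-i}$ uniformly from the unit disc around $\zeta_{3-i}$. It replaces block $A_{3-i}$ by fresh unit-texture snapshots with that parameter.

Consider the set of $(\beta_1,\beta_2,X_T)$ defined by
$$1\le|z_j|\le2,\quad |\zeta_j|\le9R\quad(j\in T),\qquad|\zeta_1-\zeta_2|\ge4R,\qquad|\beta_i-\zeta_i|\le1\quad(i=1,2).$$
Its volume is at least $cR^{2n'}$. On it, the joint density is at least $cR^{-2}R^{-4(n'-1)}$ in both scenarios. The remaining snapshots have the same conditional law in both.

Since $|\beta_1-\beta_2|\ge2R$ on this set, every estimate causes an outage in at least one scenario. The two outage probabilities therefore sum to at least $cR^{-2(n'-1)}=c\varepsilon^{p'}$. Thus $D_k=p'$ for $N=2$. The case $k=0$ completes the proof of Theorem 3(c). ∎
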